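# LINEAR FRACTIONAL PROGRAMMING OVER A POLYTOPE BY ONE SIGNED SUBSTITUTION

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Our subject is the maximization of a ratio of two affine functions over a nonempty bounded polyhedron. Isbell and Marlow [4] treated such a problem by a sequence of linear programs. Charnes and Cooper [2] showed that two linear programs suffice, one for each sign of the denominator. They put $y=tx$ and prove that $t$ cannot vanish. They then assume an optimum with positive denominator, argue by contradiction that the first program finds one, and negate the data to obtain the second program. Zionts [7] later examined when one of the programs can be dispensed with.

The simplest treatments that we know assume a positive denominator. Boyd and Vandenberghe [1, §4.3.2] map feasible points forward, map them back, and compare the objectives in each direction. Since they allow unbounded polyhedra, they handle $t=0$ by a limit along a ray. Yang, Jiao and Lee [6, §3] record the transformation as a one-to-one correspondence. He, Liu and Tawarmalani [3, §2] take the reciprocal of the denominator as a variable and view the transformation as a change of cross-section of a cone. To obtain the theorem of [2] from these accounts, one still splits the feasible set by sign and reflects one part.

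The purpose of this note is to prove that theorem, for a nonempty bounded polyhedron and an arbitrary affine denominator, by a single reversible substitution. We regard the sign that distinguishes the two programs as a variable and absorb it into $t$. The two programs together then become the fractional problem itself, with the division written as an equation. No optimum is presupposed, no separate converse is needed, and there are no sign cases. The substitution $y=tx$ and the ray argument that excludes $t=0$ are due to Charnes and Cooper. Both are worked out in full below.

## LINEAR FRACTIONAL MODELS OVER REGULAR SETS

Let $A$ be a real $m\times n$ matrix, $b\in\mathbb R^m$, $c,d\in\mathbb R^n$ and $\alpha,\beta\in\mathbb R$. Write

$$N(x)=c^Tx+\alpha,\qquad D(x)=d^Tx+\beta,\qquad X=\{x:\ Ax\le b,\ x\ge0\}.$$

As in [2], $X$ is called *regular* if it is nonempty and bounded. The denominator $D$ may vanish or change sign on $X$. The fractional problem, posed where the ratio is defined, is

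$$\text{(1)}\qquad \begin{aligned}&\text{maximize}&&R(x)=N(x)/D(x)\\&\text{subject to}&&x\in X,\quad D(x)\ne0.\end{aligned}$$

The two linear programs of [2] are the cases $\sigma=1$ and $\sigma=-1$ of

$$\text{(2)}\qquad \begin{aligned}&\text{maximize}&&\sigma(c^Ty+\alpha t)\\&\text{subject to}&&Ay-bt\le0\\&&&\sigma(d^Ty+\beta t)=1\\&&&y,\,t\ge0.\end{aligned}$$

We read (2) as one problem in $(\sigma,y,t)$, with $\sigma=\pm1$.

**THEOREM 1:** If $X$ is regular, then $x=y/t$ defines a one-to-one correspondence between the feasible points of (2) and those of (1). Corresponding points have the same objective value and satisfy $\sigma t=1/D(x)$.

**PROOF:** A feasible point with $t=0$ would have $Ay\le0$, $y\ge0$ and $y\ne0$. Starting from any $x\in X$, the unbounded sequence $x,\ x+y,\ x+2y,\dots$ would then stay in $X$. Hence $t>0$ throughout (2).

For $t>0$ the substitution $y=tx$, $s=\sigma t$ is reversible, since a nonzero number $s$ is determined by, and determines, its sign $\sigma$ and its modulus $t$. It turns (2) into

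$$\text{(3)}\qquad \text{maximize}\quad sN(x)\qquad\text{subject to}\quad x\in X,\quad sD(x)=1,$$

which is (1) with $s=1/D(x)$. Q.E.D.

This completes the reduction. We next read off the main theorem of [2], its Theorem 2, with every outcome listed. The only outside fact used is that a consistent linear program whose objective is bounded above has an optimal solution [5, Chapter 7]. It serves only to show that an optimum exists in case (iii).

**THEOREM 2:** If $X$ is regular, problem (1) is solved by solving the two linear programs (2), as follows.

| | Linear programs | Fractional problem |
|---|---|---|
| (i) | Both are inconsistent. | $D$ vanishes on all of $X$. |
| (ii) | At least one is unbounded. | $R$ is unbounded above. |
| (iii) | At least one is consistent and neither is unbounded. | $R$ attains a maximum. |

The statements in each row are equivalent. In case (iii), the maximum of $R$ is the greatest optimal value among the consistent programs. The maximizers are exactly the points $y^*/t^*$, where $(y^*,t^*)$ is optimal for a program having that value.

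**PROOF:** By Theorem 1, problems (1) and (2) have the same set of objective values. The three rows say that this set is empty, is unbounded above, or has a greatest element. The points giving the greatest element correspond under $x=y/t$. Q.E.D.

**REMARK 1:** Since $\sigma=\operatorname{sgn}D(x)$, the program with a given $\sigma$ maximizes $R$ over the part of $X$ where $D$ has that sign. If some maximizer of $R$ lies in that part, every optimal solution of that one program therefore yields a maximizer. Replacing the right-hand side $1$ by any $\gamma>0$ multiplies feasible points and objective values by $\gamma$ and leaves $y/t$ unchanged. This gives Theorem 1 of [2]. Theorem 3 of [2] is contained in row (i).

**REMARK 2:** The exclusion of $t=0$ is a necessary step, and it is the only place where the proof of Theorem 1 uses regularity. For $X=[0,\infty)$ and $R(x)=x/(x+1)$, the program with $\sigma=1$ has the unique optimum $(y,t)=(1,0)$, which represents no point of $X$.

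Charnes and Cooper close with a supplement, their Theorem 4, on how a vanishing denominator shows up in computation. Its part (iii) is covered by row (iii) above. Its part (i) is row (i), except that it also asks the numerator to vanish. That requirement must be dropped, as $N\equiv1$, $D\equiv0$ shows. Its part (ii) refers to an artificial bound $U$, whose form is not written out there. We take the bound to be $t\le U$ and prove a precise version, which is not needed for Theorems 1 and 2.

**THEOREM 3:** Let $X$ be regular, let $D$ not vanish on all of $X$, and let $v\le+\infty$ be the supremum in (1). The following are equivalent.

(a) There are feasible points $x^k$ of (1) with $R(x^k)\to v$ and $D(x^k)\to0$.

(b) One of the two programs (2) has supremum $v$ and, for every sufficiently large $U$, has an optimal solution with $t=U$ once the constraint $t\le U$ is adjoined.

**PROOF:** Assume (a). Passing to a subsequence, we may suppose that $x^k\to\bar x\in X$ and that $D(x^k)$ has a fixed sign $\sigma$. By Theorem 1, the program with this $\sigma$ has supremum $v$. The numbers $R(x^k)$ are bounded below, so

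$$D(\bar x)=0,\qquad \sigma N(\bar x)=\lim_k R(x^k)\,|D(x^k)|\ge0.$$

Adding a positive multiple of $(\bar x,1)$ to a feasible $(y,t)$ therefore preserves feasibility, raises $t$, and does not lower the objective. For large $U$, the program with $t\le U$ has a nonempty closed feasible set, which is bounded because $y\in tX$. It thus has an optimal solution, and we can move this solution along $(\bar x,1)$ until $t=U$.

Assume (b). For large integers $k$, let $(y^k,k)$ be optimal under the bound $t\le k$, and put $x^k=y^k/k$. By Theorem 1, $|D(x^k)|=1/k$ and $R(x^k)$ is the optimal value under that bound. Every feasible point of the program eventually satisfies the bound, so $R(x^k)\to v$. Q.E.D.

## CONCLUSION

For a regular set, the two linear programs are the single problem (3) with its multiplier $s$ separated into sign and modulus. Compared with [2], this removes the assumed optimum, the comparison of optima by contradiction, and the reflection of the data. Compared with the textbook argument completed to cover both signs, it replaces the forward check, the backward check and the sign reduction by one substitution.

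The second gain is modest, because the textbook argument is already short. When the denominator is positive, our proof is a condensed form of that argument and contains no new idea. We know of no shorter proof of the full theorem, but we cannot rule out that so elementary an arrangement has appeared before.

## BIBLIOGRAPHY

[1] Boyd, S., and Vandenberghe, L., *Convex Optimization* (Cambridge University Press, Cambridge, 2004).

[2] Charnes, A., and Cooper, W. W., "Programming with Linear Fractional Functionals," *Naval Research Logistics Quarterly*, 9, 181–186 (1962).

[3] He, T., Liu, S., and Tawarmalani, M., "Convexification Techniques for Fractional Programs," arXiv:2310.08424.

[4] Isbell, J. R., and Marlow, W. H., "Attrition Games," *Naval Research Logistics Quarterly*, 3, 71–93 (1956).

[5] Schrijver, A., *Theory of Linear and Integer Programming* (John Wiley and Sons, Chichester, 1986).

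[6] Yang, C., Jiao, L., and Lee, J. H., "The Charnes–Cooper Transformation and Fractional Programs with Convex Polynomials," arXiv:2510.16400.

[7] Zionts, S., "Programming with Linear Fractional Functionals," *Naval Research Logistics Quarterly*, 15, 449–451 (1968).
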